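\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SNR}{\mathsf{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Matrix Scaling and Efficient Approximation of Multi-Session Cut-Set Bounds for Reciprocal Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With independent Gaussian inputs, the cut-set bound of a relay network with one source and one destination can be computed efficiently, because the cut function is submodular. With several unicast sessions the bound is a sparsest cut problem. This problem is NP-hard, and polynomially many evaluations of a general symmetric submodular function on $n$ nodes cannot approximate it within a factor $o(\sqrt{n/\log n})$. We show that Gaussian cut functions escape this barrier. Consider a reciprocal network with $n$ single-antenna nodes of equal power, $k$ sessions, and link signal-to-noise ratios at most $\SNR$. We give a randomized polynomial-time algorithm that finds a cut within a factor $O(\Lambda\log(n\Lambda)\log 2k)$ of the tightest one, where $\Lambda=\log(n(1+\SNR))$. The factor is $O(\log^3 n)$ when $\SNR$ is polynomial in $n$.

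The proof rests on a smooth convex function of diagonal scalings of a covariance matrix. Its gradients give a max-flow min-cut formula for every Gaussian relay network. Its Hessians are wired networks that lie below the two-way Gaussian cut function on all cuts at once. As further consequences we obtain a bicriteria approximation for splitting Gaussian variables into two halves with least mutual information, and a randomized polynomial-time $O(\log^3 n)$-approximation of the rank-width of a graph over the rationals. The network results concern cut-set bounds. We prove no new achievable rates.
\end{abstract}

\section{Introduction}

The cut-set bound is the basic tool for locating the bottleneck of a wireless network. In a Gaussian network with independent Gaussian inputs, the value of a set $\Omega$ of nodes is
\begin{equation}\label{eq:cut}
F(\Omega)=\log\det(I+H_\Omega H_\Omega^\dagger),
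\end{equation}
where $H_\Omega$ holds the gains from $\Omega$ to its complement. For one session, the minimum of $F$ over source-destination cuts is within an additive gap of the capacity, and the gap is linear in the number $n$ of nodes \cite{ADT}. The capacity itself can be a noncomputable number \cite{Wy}. Parvaresh and Etkin \cite{PE} proved that $F$ is submodular, and concluded that the minimum cut and the best power allocation can be found in polynomial time.

Most networks carry many sessions. Given their rates, let $R(\Omega)$ be the total rate of the sessions that start in $\Omega$ and end outside it. The largest multiple of the rates that all cuts allow is
\begin{equation}\label{eq:lambda}
\lambda^*=\min_{\Omega:\,R(\Omega)>0}\frac{F(\Omega)}{R(\Omega)} .
\end{equation}
Computing $\lambda^*$ is much harder than computing a minimum cut. If the gains are $\varepsilon\sqrt{c_{ij}}$ with $\varepsilon$ small, then $F/\varepsilon^2$ approaches the cut function of the graph with weights $c_{ij}$. So \eqref{eq:lambda} contains the sparsest cut problem, even for reciprocal networks. That problem is NP-hard \cite{MS}, and a recent preprint shows that it is NP-hard to approximate within any constant \cite{OAI}. For undirected wired networks, the theorem of Leighton and Rao \cite{LR} and its extensions \cite{LLR,AR} give a logarithmic approximation.

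Submodularity alone cannot carry this theorem over to wireless networks. Svitkina and Fleischer \cite{SF} showed that the best ratio obtainable from polynomially many values of a symmetric submodular function is $\Theta(\sqrt{n/\log n})$. To our knowledge this is also the best known ratio in terms of $n$ for general reciprocal Gaussian networks. One can instead replace the network by the graph with weights $|h_{ij}|^2$, but this loses a factor $\|H\|^2/\log(1+\|H\|^2)$. Logarithmic ratios are known for vertex capacities \cite{FHL}, polymatroidal networks \cite{CKRV} and polymatroidal hypergraph cuts \cite{COT}. Kannan and Viswanath \cite{KV} used polymatroidal networks to approximate the capacity of wireless networks assembled from special classes of channels. An arbitrary fixed gain matrix does not come with such a structure.

In this work we approximate \eqref{eq:lambda} for every reciprocal Gaussian network with equal powers, within a factor that is polylogarithmic in the number of nodes and in the signal-to-noise ratio (Corollary~\ref{cor:network}). Unequal powers cost an additional factor proportional to the ratio of the largest power to the smallest. The result follows from a general theorem on the mutual information between two parts of a Gaussian vector (Theorem~\ref{thm:main}).

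The method assigns a real potential to each node and rescales the joint covariance matrix of the inputs and outputs accordingly. The squared norm of the logarithm of the rescaled matrix, less a quadratic term, is a smooth convex approximation of the Lov\'asz extension of $F$. It yields a max-flow min-cut formula for one session (Theorem~\ref{thm:scaling}). Its Hessian is the Laplacian of a weighted graph, and every cut of this graph is at most the corresponding two-way Gaussian cut (Theorem~\ref{thm:minorant}). No single graph can approximate all Gaussian cuts. We show, however, that for any ordering of the nodes these Hessians can be combined into a graph that is nearly tight along that ordering (Theorem~\ref{thm:chain}). This is what metric rounding needs.

The theorem also applies outside communication. For a matrix of zeros and ones, \eqref{eq:cut} at a polynomial signal-to-noise ratio is proportional to the rank of $H_\Omega$, up to a constant factor. We deduce an $O(\log^3 n)$-approximation of rank-width over the rationals, a parameter studied in \cite{OSV}. The constant-factor algorithm of Oum and Seymour \cite{OS} takes time exponential in the width, and we know of no earlier polynomial-time algorithm with a polylogarithmic ratio.

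Several ingredients are borrowed. The function that we integrate to obtain the smoothing is essentially the softmax extension of Gillenwater, Kulesza and Taskar \cite{GKT}. Laplacian Hessians that change slowly under bounded rescaling are familiar from matrix scaling \cite{CMTV}. Our closed form involves the Riemannian distance between positive definite matrices \cite{Bhatia2}. Rounding non-graphical cut functions by embeddings into the line follows \cite{FHL,CKRV}, and using a failed rounding as a separation oracle follows \cite{CFLP}.

The results have limits. For several sessions, the constraints $R(\Omega)\le F(\Omega)$ are necessary up to the additive gap of \cite{ADT}, and we do not claim that they are sufficient. We do not improve the running time for a single session. We also do not know whether the dependence on $\log\SNR$ can be removed.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:smooth} introduces the smoothing, and Section~\ref{sec:wired} builds the wired networks. Section~\ref{sec:algorithm} gives the algorithm. Section~\ref{sec:models} applies it to relay networks, Gaussian sources and graphs.

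\section{Notation}\label{sec:notation}

Logarithms are natural. The set of nodes is $\cV$, with $n=|\cV|\ge2$. Each node owns a nonempty block of coordinates of $\mathbb{C}^m$, and these blocks partition the coordinates. We use $i,j$ for nodes and $a,b$ for coordinates. For $x\in\R^\cV$, $x_a$ is the value of $x$ at the owner of $a$. The projection onto the coordinates of $\Omega\subseteq\cV$ is $\Pi_\Omega$, and $A_\Omega$, $A_{\Omega,\Omega^c}$, $A_{ij}$ denote blocks of an $m\times m$ matrix $A$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Throughout, $K$ is an $m\times m$ Hermitian matrix and $L\ge1$ is a number such that
\[
\det K=1,\qquad e^{-L}I\preceq K\preceq e^{L}I .
\]
We put $\Lambda=L+\log m$ and
\[
F(\Omega)=\log\det K_{\Omega^c},\qquad J(\Omega)=F(\Omega)+F(\Omega^c).
\]
Section~\ref{subsec:gauss} gives the matrix $K$ for which $F$ equals \eqref{eq:cut}. We call $J$ the two-way cut function. It is the mutual information between the parts $\Omega$ and $\Omega^c$ of a complex Gaussian vector with covariance $K$. It is symmetric and submodular, and $0\le J\le mL$. With $C=K_\Omega^{-1/2}K_{\Omega,\Omega^c}K_{\Omega^c}^{-1/2}$, the Schur complement formula gives
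\begin{equation}\label{eq:Jlower}
J(\Omega)=-\log\det(I-CC^\dagger)\ge\|C\|_F^2\ge e^{-2L}\|K_{\Omega,\Omega^c}\|_F^2 .
\end{equation}

The level sets of $\varphi\in\R^\cV$ are the sets $\{\varphi>\tau\}=\{i:\varphi_i>\tau\}$. For a set function $f$ with $f(\emptyset)=f(\cV)=0$, the Lov\'asz extension is
\[
\widehat f(\varphi)=\int_{-\infty}^{\infty}f(\{\varphi>\tau\})\,d\tau .
\]
Thus $\widehat J(\varphi)=\widehat F(\varphi)+\widehat F(-\varphi)$. A \emph{graph} $G$ assigns a weight $G_{ij}\ge0$ to each unordered pair of nodes. We write $G(\Omega)=\sum_{i\in\Omega,j\notin\Omega}G_{ij}$, so that $\widehat G(\varphi)=\sum_{i<j}G_{ij}|\varphi_i-\varphi_j|$. The relation $G\le J$ means that $G(\Omega)\le J(\Omega)$ for every $\Omega$. For a vector $y$ we write $y(\Omega)=\sum_{i\in\Omega}y_i$. The indicator of $\Omega$ is $\one_\Omega$, and $\one=\one_\cV$.

Polynomial time means polynomial in $m$, $L$ and the length of the input. We describe the algorithms in real arithmetic and treat precision in Remark~\ref{rmk:bits}.

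\section{Smoothing of the cut-set function}\label{sec:smooth}

For $x\in\R^\cV$ let $E=E(x)$ be the diagonal matrix with entries $e^{x_a}$. Define
\begin{align*}
g(x)&=\log\det(K+E)-\log\det(I+E),\\
M(x)&=E^{-1/2}KE^{-1/2},\\
Z(x)&=E^{1/2}(K+E)^{-1}E^{1/2}=(I+M(x))^{-1}.
\end{align*}
Then $|g|\le mL$ and $0\prec Z\prec I$. If $x_i\to+\infty$ on $\Omega$ and $x_i\to-\infty$ on $\Omega^c$, then $g(x)\to F(\Omega)$. So $g$ is the value of a soft cut. We integrate it over all thresholds:
\[
\Psi(x)=\int_{-\infty}^\infty g(x-t\one)\,dt,\qquad
y^x=\nabla\Psi(x),\qquad
W^x_{ij}=\int_{-\infty}^\infty\|Z_{ij}(x-t\one)\|_F^2\,dt\quad(i\ne j).
\]

\begin{lem}\label{lem:hessian}
The function $\Psi$ is smooth and convex, and $y^x(\cV)=0$. For all $x,\varphi\in\R^\cV$,
\begin{equation}\label{eq:hessian}
\varphi^T\nabla^2\Psi(x)\varphi=\sum_{i<j}W^x_{ij}(\varphi_i-\varphi_j)^2 ,
\end{equation}
and $\varphi^Ty^{x+r\varphi}$ increases to $\widehat F(\varphi)$ as $r\to\infty$.
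\end{lem}

\begin{proof}
As a function of $E$, $g$ is analytic near $E=0$ and vanishes there, because $\det K=1$. The same is true of $g=\log\det(I+E^{-1}K)-\log\det(I+E^{-1})$ as a function of $E^{-1}$. Hence $g(x-t\one)$ and all its derivatives in $x$ are $O(e^{-|t|})$, locally uniformly in $x$. We may therefore differentiate under the integral.

Write $\Pi=\Pi_\Omega$. Differentiating the definition of $Z$ along $\one_\Omega$ gives
\begin{equation}\label{eq:dZ}
\frac{d}{dr}Z(x+r\one_\Omega)=\tfrac12(\Pi Z+Z\Pi)-Z\Pi Z .
\end{equation}
Since $\partial_i\log\det(K+E)=\tr Z_{ii}$, we obtain $\partial_i\partial_jg=-\|Z_{ij}\|_F^2$ for $i\ne j$. So the off-diagonal entries of $\nabla^2\Psi$ are $-W^x_{ij}$. Also $\Psi(x+c\one)=\Psi(x)$ for every $c$. Hence $y^x(\cV)=0$ and the rows of the Hessian sum to zero. This proves \eqref{eq:hessian}, and with it convexity.

Substituting $t=r\tau$ gives
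\[
\frac{\Psi(x+r\varphi)}{r}=\int_{-\infty}^\infty g\big(x+r(\varphi-\tau\one)\big)\,d\tau .
\]
For $\tau\notin\{\varphi_i\}$ the integrand tends to $F(\{\varphi>\tau\})$. It is bounded, and it decays exponentially outside $[\min\varphi,\max\varphi]$, uniformly in $r\ge1$. By dominated convergence the integral tends to $\widehat F(\varphi)$. The derivative of the convex function $r\mapsto\Psi(x+r\varphi)$ increases to the same limit.
\end{proof}

The next theorem says that each scaling exhibits a vector of net flows, together with a wired network that fits in the capacity left over.

\begin{thm}\label{thm:minorant}
For every $x\in\R^\cV$ and every $\Omega\subseteq\cV$,
\[
F(\Omega)\ge y^x(\Omega)+W^x(\Omega).
\]
In particular, $2W^x\le J$.
\end{thm}

\begin{proof}
Fix $t$, and let $B(r)$ and $A(r)$ be the blocks $Z_{\Omega,\Omega^c}$ and $Z_\Omega$ at the point $x+r\one_\Omega-t\one$. By \eqref{eq:dZ},
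\[
B'=\big(\tfrac12I-A\big)B .
\]
Since $0\preceq A\preceq I$, we have $\frac{d}{dr}\|B\|_F^2\ge-\|B\|_F^2$. So $\|B(r)\|_F^2\ge e^{-r}\|B(0)\|_F^2$ for $r\ge0$. Integrating over $t$ gives $W^{x+r\one_\Omega}(\Omega)\ge e^{-r}W^x(\Omega)$. Lemma~\ref{lem:hessian} with $\varphi=\one_\Omega$ now yields
\[
F(\Omega)-y^x(\Omega)=\int_0^\infty W^{x+r\one_\Omega}(\Omega)\,dr\ge W^x(\Omega).
\]
For the last claim, add the inequalities for $\Omega$ and $\Omega^c$ and use $y^x(\cV)=0$.
\end{proof}

The constant in this proof does not depend on $|\Omega|$. Shifting all the nodes of a cut by one unit changes the weight of that cut by at most a factor $e$.

We next evaluate $\Psi$ and solve the single-session problem. For a source $s$ and a destination $d$, define the flow value of $x$ by
\[
\val(x)=y^x_s+\sum_{i\ne s,d}\min\{y^x_i,0\}.
\]

\begin{thm}\label{thm:scaling}
For every $x$,
\begin{equation}\label{eq:closed}
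\Psi(x)=\tfrac12\|\log M(x)\|_F^2-\tfrac12\|\log E(x)\|_F^2,\qquad
y^x_i=-\tr\big[\log M(x)+\log E(x)\big]_{ii},
\end{equation}
and
\begin{equation}\label{eq:sandwich}
\widehat F(x)\le\Psi(x)\le\widehat F(x)+mL^2/2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:mfmc}
\min_{\Omega:\,s\in\Omega,\,d\notin\Omega}F(\Omega)=\sup_{x}\val(x).
\end{equation}
For $h>0$, any minimizer of $\Psi$ over $\{x\in[0,h]^\cV:x_s=h,\ x_d=0\}$ attains the supremum within $mL^2/(2h)$.
\end{thm}

\begin{proof}
Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $M(x)$. Then
\[
g(x-t\one)=\sum_a\log(1+\mu_ae^t)-\sum_a\log(1+e^{t-x_a}).
\]
As $t_0\to\infty$, we have $\int_{-\infty}^{t_0}\log(1+\mu e^t)\,dt=\frac12(t_0+\log\mu)^2+\pi^2/6+o(1)$. The terms containing $t_0$ cancel, because $\sum_a\log\mu_a=-\sum_ax_a$. This gives the formula for $\Psi$. The formula for $y^x$ follows from $\partial_iM=-\frac12(\Pi_iM+M\Pi_i)$.

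By convexity and Lemma~\ref{lem:hessian},
\begin{equation}\label{eq:conv}
\Psi(x)-\Psi(0)\le x^Ty^x\le\widehat F(x).
\end{equation}
Also $\Psi(0)=\frac12\|\log K\|_F^2\le mL^2/2$. This proves the upper bound in \eqref{eq:sandwich}.

For the lower bound, order the coordinates by increasing $x_a$. Write $K=UU^\dagger$ with $U$ lower triangular and $U_{aa}=e^{c_a/2}$. The matrix $E^{-1/2}U$ has eigenvalues $e^{(c_a-x_a)/2}$ and singular values $\sqrt{\mu_a}$. By Weyl's theorem \cite[Ch.~II]{Bhatia1}, the logarithms of the former are majorized by those of the latter. Hence $\sum_a\log^2\mu_a\ge\sum_a(c_a-x_a)^2$, and so $\Psi(x)\ge-\sum_ac_ax_a$. The complement of a level set $\Omega$ of $x$ is an initial segment of the order, so the sum of $c_a$ over it is $F(\Omega)$. Since $\sum_ac_a=0$, it follows that $-\sum_ac_ax_a=\widehat F(x)$.

Let $F^*$ be the left side of \eqref{eq:mfmc}. For every $x$ and every source-destination cut, Theorem~\ref{thm:minorant} gives $F(\Omega)\ge y^x(\Omega)\ge\val(x)$. Now let $x$ minimize $\Psi$ over the stated box. At a relay $i$, the derivative $y^x_i$ is nonnegative if $x_i=0$, nonpositive if $x_i=h$, and zero otherwise. Therefore $x^Ty^x=h\val(x)$. The level sets of $x$ for $0\le\tau<h$ separate $s$ from $d$, so $\widehat F(x)\ge hF^*$. By \eqref{eq:conv} and \eqref{eq:sandwich},
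\[
h\val(x)\ge\Psi(x)-\Psi(0)\ge hF^*-mL^2/2 . \qedhere
\]
\end{proof}

\section{Wired networks below a Gaussian network}\label{sec:wired}

We first show that $W^x$ puts almost no weight on pairs whose potentials are far apart.

\begin{lem}\label{lem:decay}
If $i\in\Omega$ and $j\notin\Omega$, then for every $x$,
\[
\|Z_{ij}(x)\|_F^2\le m^2e^{10L}J(\Omega)\,e^{-|x_i|-|x_j|},\qquad
W^x_{ij}\le2m^2e^{10L}J(\Omega)\,e^{-|x_i-x_j|/2}.
\]
\end{lem}

\begin{proof}
Let $N=(K+E)^{-1}$, and let $\mathbf e_a$ denote the standard basis vectors. The matrix $N(I+E)=I+N(I-K)$ has norm at most $1+e^L(e^L-1)\le e^{2L}$. Hence
\[
\|N\mathbf e_b\|\le\frac{e^{2L}}{1+e^{x_b}} .
\]
The same bound holds for the columns of $(K_\Omega+E_\Omega)^{-1}$. From $(K+E)N=I$ we get
\[
N_{\Omega,\Omega^c}=-(K_\Omega+E_\Omega)^{-1}K_{\Omega,\Omega^c}N_{\Omega^c}.
\]
So for a coordinate $a$ of $i$ and a coordinate $b$ of $j$,
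\[
|Z_{ab}|^2=e^{x_i+x_j}|N_{ab}|^2\le e^{8L}\|K_{\Omega,\Omega^c}\|^2\,\frac{e^{x_i}}{(1+e^{x_i})^2}\,\frac{e^{x_j}}{(1+e^{x_j})^2}.
\]
The first bound follows from \eqref{eq:Jlower} and $e^u/(1+e^u)^2\le e^{-|u|}$. The second follows from
\[
\int_{-\infty}^\infty e^{-|x_i-t|-|x_j-t|}\,dt=(1+u)e^{-u}\le2e^{-u/2},\qquad u=|x_i-x_j|. \qedhere
\]
\end{proof}

\begin{lem}\label{lem:evaluate}
Each $W^x_{ij}$ can be computed within an additive error $\eta\in(0,1)$ in time polynomial in $m$, $L$ and $\log(1/\eta)$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:decay}, it suffices to integrate over $|t-x_i|\le O(L+\log(m/\eta))$. The matrix $Z(x-t\one)=(I+e^tM(x))^{-1}$ is analytic in $t$ and has norm at most one on the strip $|\mathrm{Im}\,t|\le\pi/2$. So the integrand $\tr(Z_{ij}Z_{ji})$ is analytic and bounded by $m$ there. On a unit interval, its Taylor series about the midpoint converges geometrically, with ratio at most $1/\pi$. The coefficients are obtained from $dZ/dt=Z^2-Z$. We integrate the truncated series on each unit interval.
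\end{proof}

\begin{thm}\label{thm:chain}
There is a number $\rho_0=O(\Lambda\log(n\Lambda))$, depending only on $n$, $m$ and $L$, with the following property. For every $\varphi\in\R^\cV$ there is a graph $G\le J$ such that
\[
\widehat G(\varphi)\ge\widehat J(\varphi)/\rho_0 .
\]
A randomized algorithm finds such a graph in expected polynomial time.
\end{thm}

\begin{proof}
If $\widehat J(\varphi)=0$, take $G=0$. Otherwise rescale $\varphi$ so that $\widehat J(\varphi)=1$. Put $\Delta_{ij}=|\varphi_i-\varphi_j|$, discard the pairs with $\Delta_{ij}=0$, and define
\[
w_{ij}(r)=W^{r\varphi}_{ij}\,\Delta_{ij},\qquad r\in\R .
\]
By Lemma~\ref{lem:hessian}, $\varphi^Ty^{r\varphi}$ increases from $-\widehat F(-\varphi)$ to $\widehat F(\varphi)$ as $r$ runs over $\R$. Integrating its derivative gives
\begin{equation}\label{eq:total}
\sum_{i<j}\int_{-\infty}^\infty w_{ij}(r)\,\Delta_{ij}\,dr=1 .
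\end{equation}
The level sets of $\varphi$ separate $i$ from $j$ on an interval of thresholds of length $\Delta_{ij}$. Integrating the bounds of Theorem~\ref{thm:minorant} and Lemma~\ref{lem:decay} over this interval gives
\begin{equation}\label{eq:wbounds}
w_{ij}(r)\le\tfrac12,\qquad w_{ij}(r)\le2m^2e^{10L}e^{-|r|\Delta_{ij}/2}.
\end{equation}
Set
\[
\delta=\frac1{6n^2},\qquad T=20L+2\log\frac{8m^2}{\delta},\qquad\gamma=\Big(\frac{nT}{\delta}\Big)^2,\qquad\rho_0=8T\log\gamma .
\]
Let $\tilde w_{ij}(r)$ be a computed value with $w_{ij}(r)-\delta/T\le\tilde w_{ij}(r)\le w_{ij}(r)$. Call a pair \emph{active at scale $r$} if
\[
\delta\le|r|\Delta_{ij}\le T\qquad\text{and}\qquad\tilde w_{ij}(r)\ge\delta/T .
\]
Let $G^r$ be the graph with weight $\tilde w_{ij}(r)/\Delta_{ij}$ on the active pairs and zero elsewhere. Its weights are at most those of $W^{r\varphi}$, so $2G^r\le J$.

\emph{The active pairs carry half of \eqref{eq:total}.} Fix a pair and use the variable $u=r\Delta_{ij}$ in its integral. By \eqref{eq:wbounds}, the range $|u|<\delta$ contributes at most $\delta$. The range $|u|>T$ contributes at most $8m^2e^{10L-T/2}=\delta$. In the remaining range, replace $w_{ij}$ by $\tilde w_{ij}$ where the pair is active and by zero where it is not. This lowers the integrand by at most $2\delta/T$, and the integral by at most $4\delta$. The total loss over all pairs is at most $6\delta\cdot n^2/2=1/2$. An active pair has $\Delta_{ij}\le T/|r|$, and $\widehat{G^r}(\varphi)$ is the sum of $\tilde w_{ij}(r)$ over the active pairs. Therefore
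\begin{equation}\label{eq:scales}
\int_{-\infty}^\infty\widehat{G^r}(\varphi)\,\frac{dr}{|r|}\ge\frac1{2T}.
\end{equation}

\emph{Widely separated scales can be added.} For $\sigma\in\{-1,1\}$ and $\theta\in[0,1)$, let
\[
G=\sum_{q\in\mathbb Z}G^{\sigma\gamma^{\theta+q}} .
\]
Since $\gamma>T/\delta$, each pair is active at no more than one of these scales. So $G$ can be computed with at most one call to Lemma~\ref{lem:evaluate} per pair. Every nonzero weight of $G^r$ lies in
\[
\Big[\frac{\delta|r|}{T^2},\ \frac{|r|}{2\delta}\Big].
\]
Consider a cut with $G(\Omega)>0$. Among the scales in the sum, let $r$ be the one of largest absolute value with $G^r(\Omega)>0$. All smaller scales together have total weight at most
\[
\frac{n^2}{2}\cdot\frac{|r|}{2\delta\gamma}\le\frac{\delta|r|}{T^2}\le G^r(\Omega).
\]
Hence $G(\Omega)\le2G^r(\Omega)\le J(\Omega)$. Thus $G\le J$ for every choice of $\sigma$ and $\theta$.

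\emph{Choice of the scales.} Draw $\sigma$ and $\theta$ uniformly. By \eqref{eq:scales},
\[
\mathbb E\,\widehat G(\varphi)=\frac1{2\log\gamma}\int_{-\infty}^\infty\widehat{G^r}(\varphi)\,\frac{dr}{|r|}\ge\frac{2}{\rho_0}.
\]
Since $G\le J$, we always have $\widehat G(\varphi)\le1$. So $\widehat G(\varphi)\ge1/\rho_0$ with probability at least $1/\rho_0$. We repeat the draw until this holds.
\end{proof}

\begin{cor}\label{cor:chain}
For every chain $\Omega_1\subset\dots\subset\Omega_p$ there is a graph $G\le J$ with $G(\Omega_q)\ge J(\Omega_q)/\rho_0$ for all $q$.
\end{cor}

\begin{proof}
The graphs $G\le J$ form a compact convex set. For any weights $c_q\ge0$, Theorem~\ref{thm:chain} with $\varphi=\sum_qc_q\one_{\Omega_q}$ gives such a graph with $\sum_qc_q\big(G(\Omega_q)-J(\Omega_q)/\rho_0\big)\ge0$. The minimax theorem completes the proof.
\end{proof}

\section{Sparsest cut computation}\label{sec:algorithm}

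Let $D$ be a graph of demands with $k\ge1$ pairs of positive weight, and put
\[
\alpha^*=\min_{\Omega:\,D(\Omega)>0}\frac{J(\Omega)}{D(\Omega)} .
\]
We use Bourgain's embedding in the following form, in which $\varphi_i$ is the distance from $i$ to a random set of endpoints of the demand pairs.

\begin{prop}[\cite{Bourgain,LLR,AR}]\label{prop:bourgain}
There is an absolute constant $c$ with the following property. Given a pseudometric $\ell$ on $\cV$ and $k$ pairs of nodes, one can sample in polynomial time a vector $\varphi\in\R^\cV$ such that $|\varphi_i-\varphi_j|\le\ell_{ij}$ for all $i,j$, and $\mathbb E|\varphi_i-\varphi_j|\ge\ell_{ij}/(c\log2k)$ for each of the $k$ pairs.
\end{prop}

\begin{thm}\label{thm:main}
A randomized algorithm with expected polynomial running time finds a cut $\Omega$ with $D(\Omega)>0$ and
\[
\frac{J(\Omega)}{D(\Omega)}\le\rho\,\alpha^*,\qquad\rho=O\big(\Lambda\log(n\Lambda)\log2k\big).
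\]
\end{thm}

\begin{proof}
Rescale $D$ so that its smallest positive weight is one. Join $i$ and $j$ when $K_{ij}\ne0$. If a demand pair lies in two different components, then one of these components has $J=0$, and we return it. Otherwise \eqref{eq:Jlower} gives $\alpha_0\le\alpha^*\le mL$, where $\alpha_0$ is $e^{-2L}$ times the smallest nonzero $|K_{ab}|^2$, divided by the total demand.

Let $\beta=2c\log2k$. For a given $\alpha>0$ we describe a procedure which, whenever $\alpha\ge\alpha^*$, finds a cut of ratio at most $2\alpha\beta\rho_0$. Let $\cK_\alpha$ be the convex set of pseudometrics $\ell$ with entries in $[0,2]$ such that
\begin{align}
\sum_{i<j}D_{ij}\ell_{ij}&\ge1,\label{eq:demand}\\
\sum_{i<j}G_{ij}\ell_{ij}&\le2\alpha\qquad\text{for every graph }G\le J.\label{eq:graphs}
\end{align}

Suppose that $\alpha\ge\alpha^*$, and let $\Omega^*$ be an optimal cut. Put $\ell^*_{ij}=1/D(\Omega^*)$ if $\Omega^*$ separates $i$ from $j$, and $\ell^*_{ij}=0$ otherwise. Then $\ell^*$ satisfies \eqref{eq:demand}, and $\sum G_{ij}\ell^*_{ij}\le\alpha^*$ for every $G\le J$. Let $\zeta=\min\{1/2,\ \alpha/(n^2mL)\}$. Any array with entries in $[\zeta,2\zeta]$ satisfies the triangle inequality. Every graph $G\le J$ has weights at most $mL$, so adding such an array to $\ell^*$ raises the left side of \eqref{eq:graphs} by at most $\alpha$. Hence $\cK_\alpha$ contains a cube of side $\zeta$.

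Run the ellipsoid method \cite{GLS} on $\cK_\alpha$, and let $\ell$ be the current center. If $\ell$ violates a bound on its entries, a triangle inequality or \eqref{eq:demand}, use that constraint as the separating hyperplane. Otherwise sample $\varphi$ by Proposition~\ref{prop:bourgain}. The ratio $\widehat D(\varphi)/\sum D_{ij}\ell_{ij}$ lies in $[0,1]$ and has mean at least $2/\beta$. So after at most $\beta$ samples on average we have $\widehat D(\varphi)\ge1/\beta$.

Examine the level sets of $\varphi$. If one of them has $D(\Omega)>0$ and $J(\Omega)\le2\alpha\beta\rho_0D(\Omega)$, return it. If none does, integration over the threshold gives
\[
\widehat J(\varphi)>2\alpha\beta\rho_0\widehat D(\varphi)\ge2\alpha\rho_0 .
\]
Theorem~\ref{thm:chain} then supplies a graph $G\le J$ with
\[
\sum_{i<j}G_{ij}\ell_{ij}\ge\widehat G(\varphi)\ge\widehat J(\varphi)/\rho_0>2\alpha .
\]
This is a violated constraint of the form \eqref{eq:graphs}, and we use it as the separating hyperplane.

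Every iteration thus returns a cut or shrinks an ellipsoid containing $\cK_\alpha$. After $O(n^4\log(n/\zeta))$ iterations the ellipsoid would have smaller volume than the cube, and we stop there. If $\alpha\ge\alpha^*$, a cut must have been returned before this point.

Run the procedure for all $\alpha=2^q\alpha_0\le2mL$, $q=0,1,\dots$, and keep the best cut. One of these values lies in $[\alpha^*,2\alpha^*]$. The theorem follows with $\rho=4\beta\rho_0$.
\end{proof}

\begin{rmk}\label{rmk:bits}
For rational input, polynomially many bits suffice. The ellipsoid method can be run with centers of polynomial length \cite{GLS}. By \eqref{eq:Jlower}, the nonzero values of $J$ are at least $2^{-\mathrm{poly}}$. So all scales and weights in Theorem~\ref{thm:chain} lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. It remains to avoid exponentiating large potentials. By \eqref{eq:dZ},
\[
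\partial_iZ=\tfrac12\big[(I-Z)\Pi_iZ+Z\Pi_i(I-Z)\big].
\]
Since $Z\preceq e^LE$ and $I-Z\preceq e^LE^{-1}$, this matrix has norm at most $\min\{1,e^{(L-|x_i|)/2}\}$. Hence the coordinates of $x-t\one$ can be clipped to a polynomial range and rounded, and $\theta$ can be drawn from a fine grid, with exponentially small errors. These errors affect only the constant in $\rho$.
\end{rmk}

Sparse cuts give balanced cuts by the iteration of Leighton and Rao \cite{LR}. We include the argument in the form needed below.

\begin{lem}\label{lem:balanced}
Let $f\ge0$ be symmetric and submodular, and suppose that sparsest cuts of $f$ can be found within a factor $\rho$ for all demands. Let $X\subseteq\cV$ with $|X|\ge2$. Suppose that every $X'\subseteq X$ with $|X'|>\frac34|X|$ has a cut of value at most $w$ with at least $|X'|/3$ elements of $X'$ on each side. Then at most $|X|$ calls, made without knowledge of $w$, find a set $S$ with
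\[
\tfrac14|X|\le|S\cap X|\le\tfrac58|X|,\qquad f(S)\le4\rho w .
\]
\end{lem}

\begin{proof}
Start with $S=\emptyset$. While $|S\cap X|<|X|/4$, put unit demands on all pairs of $X'=X\setminus S$. The optimal ratio is at most $9w/(2|X'|^2)$. Let $\Omega$ be the side of the returned cut that has $|\Omega\cap X'|\le|X'|/2$. Then
\[
f(\Omega)\le\frac{9\rho w}{2}\cdot\frac{|\Omega\cap X'|}{|X'|}\le6\rho w\,\frac{|\Omega\cap X'|}{|X|}.
\]
Add $\Omega$ to $S$. At termination $|S\cap X|\le\frac14|X|+\frac38|X|$. A nonnegative submodular function is subadditive, so $f(S)\le6\rho w\cdot\frac58\le4\rho w$.
\end{proof}

\section{Network models and applications}\label{sec:models}

\subsection{Gaussian relay network}\label{subsec:gauss}

Let the received vector be $\mathbf Y=H\mathbf X+\mathbf N$, where $\mathbf X$ and $\mathbf N$ are independent and have i.i.d.\ $\mathcal{CN}(0,1)$ entries. The transmit powers are absorbed into $H$. Node $i$ owns the two coordinates $X_i$ and $Y_i$, so $m=2n$. The covariance of $(\mathbf X,\mathbf Y)$ is
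\[
K=\begin{pmatrix}I&H^\dagger\\H&I+HH^\dagger\end{pmatrix}
=\begin{pmatrix}I&0\\H&I\end{pmatrix}\begin{pmatrix}I&0\\H&I\end{pmatrix}^{\dagger}.
\]
Its determinant is one. The triangular factor and its inverse have norm at most $1+\|H\|$, so we may take $L=1+2\log(1+\|H\|)$. If all $|h_{ij}|^2\le\SNR$, then
\[
\Lambda=O\big(\log(n(1+\SNR))\big).
\]
The determinant of $K_{\Omega^c}$ equals that of the covariance of $\mathbf Y_{\Omega^c}$ given $\mathbf X_{\Omega^c}$. This covariance is $I+H_\Omega H_\Omega^\dagger$, where $H_\Omega$ is the cut matrix of \eqref{eq:cut}. So $F$ is exactly \eqref{eq:cut}. Nodes with several antennas simply own more coordinates.

All the preceding theorems therefore hold for every Gaussian network, reciprocal or not. Reciprocity is used only to pass from $J$ back to $F$.

\begin{cor}\label{cor:network}
Let $H=H_0\,\mathrm{diag}(p)^{1/2}$, where $H_0^T=H_0$ and the powers $p_i>0$ are within a factor $b$ of each other. Given $k$ unicast sessions with positive rates, one can find in expected polynomial time a cut with $R(\Omega)>0$ and
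\[
\lambda^*\le\frac{F(\Omega)}{R(\Omega)}\le O\big(b\,\Lambda\log(n\Lambda)\log2k\big)\,\lambda^* .
\]
For equal powers and $\SNR\le n^{O(1)}$, the factor is $O(\log^3n)$.
\end{cor}

\begin{proof}
The two cut matrices of $H_0$ across a cut are transposes of each other, so they have the same singular values. Since $\log(1+bu)\le b\log(1+u)$, we get $F(\Omega^c)\le bF(\Omega)$. Let $D_{ij}$ be the total rate between $i$ and $j$ in both directions, so that $D(\Omega)=R(\Omega)+R(\Omega^c)$. Applying these two facts to a minimizer of \eqref{eq:lambda} shows that $\alpha^*\le(1+b)\lambda^*$.

Take the cut from Theorem~\ref{thm:main}, and choose its side so that $R(\Omega)\ge D(\Omega)/2$. Then
\[
\frac{F(\Omega)}{R(\Omega)}\le\frac{2J(\Omega)}{D(\Omega)}\le2(1+b)\rho\lambda^* .
\]
For the last statement, note that there are fewer than $n^2$ demand pairs.
\end{proof}

\begin{rmk}
Let $Q$ be diagonal with entries $1/(1+e^{x_i})$. A Schur complement gives
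\[
g(x)=\log\det\big(I+Q^{1/2}H(I-Q)H^\dagger Q^{1/2}\big).
\]
In the soft cut, node $i$ thus transmits with weight $1-Q_{ii}$ and listens with weight $Q_{ii}$. For $H=H_0\,\mathrm{diag}(p)^{1/2}$ with any $H_0$, this expression is concave in $p$. So $\Psi$ is convex in $x$ and concave in $p$. By \eqref{eq:sandwich}, the rate maximization problem of \cite{PE} has value within $nL^2/h$ of $h^{-1}\max_p\min_x\Psi$. Here $x$ ranges over the box of Theorem~\ref{thm:scaling}, and $L$ is chosen to be valid for all feasible powers.
\end{rmk}

The next two examples show that Theorem~\ref{thm:chain} needs both the dependence on $\varphi$ and the use of two-way cuts.

\noindent{\bf Example 1.} Let all gains between distinct nodes equal one. Then $J(\Omega)=2\log(1+|\Omega||\Omega^c|)\le4\log n$. Averaging over a random cut shows that any graph $G\le J$ has total weight at most $8\log n$. So some node has $G(\{i\})\le16(\log n)/n$, whereas $J(\{i\})=2\log n$. No single graph approximates all cuts within a factor smaller than $n/8$.

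\noindent{\bf Example 2.} Take transmitters $u_1,\dots,u_r$ and receivers $v_1,\dots,v_r$, with gain one from $u_i$ to $v_j$ if $i\ne j$, and all other gains zero. The set of transmitters has $F\ge(r-1)\log2$. Consider any directed graph whose cut function is at most $F$. It has no arc from $u_i$ to $v_i$, because $F(\{u_i\}\cup\{v_j:j\ne i\})=0$. The cut $\{u_i,v_i:i\in S\}$ has value at most $\log(1+r^2)$, and for a random $S$ it is crossed by each arc $u_i\to v_j$, $i\ne j$, with probability $1/4$. So the arcs from transmitters to receivers have total weight at most $4\log(1+r^2)$. The directed analogue of Theorem~\ref{thm:chain} is therefore false.

\subsection{Gaussian sources}

\begin{cor}
Let $n$ be even, and let $X_1,\dots,X_n$ be jointly Gaussian, with a positive definite covariance matrix of condition number $\kappa$. Put $\Lambda=\log(n\kappa)+1$. One can find in expected polynomial time a set $S$ with $n/4\le|S|\le5n/8$ and
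\[
I(\mathbf X_S;\mathbf X_{S^c})\le O\big(\Lambda\log(n\Lambda)\log n\big)\min_{|\Omega|=n/2}I(\mathbf X_\Omega;\mathbf X_{\Omega^c}).
\]
\end{cor}

\begin{proof}
Multiply the covariance by a scalar so that its determinant is one. This preserves mutual information, and we may take $L=1+\log\kappa$. The mutual information is $J$ for circularly symmetric complex variables and $J/2$ for real ones. If $|X'|>3n/4$, an optimal bisection has at least $|X'|-n/2\ge|X'|/3$ elements of $X'$ on each side. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:balanced} with $X=\cV$.
\end{proof}

\subsection{Rank-width over the rationals}

Let $A$ be the adjacency matrix of a simple graph on $\cV$. Let $\rk(\Omega)$ be the rank over $\mathbb Q$ of the submatrix of $A$ with rows in $\Omega$ and columns in $\Omega^c$. This function is symmetric and submodular. A \emph{decomposition} is a tree of maximum degree three whose leaves are the nodes of $\cV$. Each edge of the tree defines a cut, and the width of the decomposition is the largest value of $\rk$ on these cuts. The least possible width is the $\mathbb Q$-rank-width. It lies between the usual rank-width over $\mathbb F_2$ and the clique-width \cite{OSV}.

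\begin{thm}\label{thm:rankwidth}
Given a graph on $n$ vertices with $\mathbb Q$-rank-width $w$, a randomized algorithm finds a decomposition of width $O(w\log^3n)$ in expected polynomial time.
\end{thm}

\begin{proof}
We may assume that the graph has an edge, so that $w\ge1$. Consider the reciprocal network with $H=nA$. Let $\sigma_1,\dots,\sigma_r$ be the nonzero singular values of a cut submatrix of $A$, where $r=\rk(\Omega)$. Each is at most $n$. Their product is at least one, because $\prod\sigma_q^2$ is the sum of the squared $r\times r$ minors, which is a positive integer. Since $F(\Omega)=\sum_q\log(1+n^2\sigma_q^2)$, we obtain
\[
2\rk(\Omega)\log n\le F(\Omega)\le5\rk(\Omega)\log n .
\]
Here $J=2F$ and $\Lambda=O(\log n)$. By Theorem~\ref{thm:main}, sparsest cuts of $\rk$ can be found within a factor $\rho'=O(\log^3n)$.

For any set $X'$ of at least two nodes, some edge of an optimal decomposition has at least $|X'|/3$ of them on each side. So Lemma~\ref{lem:balanced} applies to $\rk$ and $w$ for every $X$ with $|X|\ge2$.

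We now split $\cV$ recursively into singletons, following Oum and Seymour \cite{OS}. Let $\Omega$ be a current part with $|\Omega|\ge2$. If $\rk(\Omega)\le1$, split off any one node. Otherwise choose a set $X\subseteq\Omega^c$ of $\rk(\Omega)$ columns that are linearly independent on the rows of $\Omega$. Lemma~\ref{lem:balanced} gives a set $S$ with $\rk(S)\le4\rho'w$ and at least $|X|/4$ elements of $X$ on each side. The cut submatrix of $\Omega\cup S$ contains the rows $\Omega$ and the columns $X\setminus S$. Hence $\rk(\Omega\cup S)\ge\rk(\Omega)/4$, and submodularity gives
\[
\rk(\Omega\cap S)\le\rk(S)+\tfrac34\rk(\Omega).
\]
The same bound holds for $\Omega\setminus S$, by using $S^c$ in place of $S$.

If $\rk(S)<\rk(\Omega)/4$, both $\Omega\cap S$ and $\Omega\setminus S$ have smaller rank than $\Omega$. Neither can then equal $\Omega$, so both are nonempty, and we split $\Omega$ into these two sets. Otherwise $\rk(\Omega)\le16\rho'w$, and we split off any one node. A single node has rank at most one, and removing it raises the rank of $\Omega$ by at most one.

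By induction every part has rank at most $16\rho'w+1$. There are $n-1$ splits, and the tree that records them is the required decomposition.
\end{proof}

The rank of an integer matrix over $\mathbb F_2$ is at most its rank over $\mathbb Q$. So the same tree is an ordinary rank-decomposition whose width is at most $O(\log^3n)$ times the clique-width. The theorem does not approximate the rank-width over $\mathbb F_2$ itself, which can be much smaller.

\end{document}
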